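\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\Loss}{\mathscr{P}}
\newcommand{\Rate}{\mathsf{R}}
\newcommand{\Path}{\mathsf{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Momentum Outscales SGD When Features Are Learned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stochastic momentum is known to improve scaling law exponents for linear models whose features have a prescribed power law spectrum. We prove that it also does so for a network that must learn its features. The model is a two-layer network with quadratic activation, trained in one pass from small initialization on isotropic Gaussian inputs in $\mathbb R^d$. The $j$-th teacher neuron has strength of order $j^{-\beta}$, with $\beta>1$. Up to logarithms, SGD has loss $(n/d)^{-(2-1/\beta)}$ after $n$ samples. One momentum buffer strictly improves this exponent for every $\beta>1$. With $O(\log d)$ buffers the exponent is multiplied by any $\theta\in(1,2)$ with $\theta\le\beta$. For $\beta<2$ the resulting loss is $(n/d)^{-(2\beta-1)}$, and no estimator has a better exponent. The results concern the last iterate of the discrete stochastic algorithm on the nonconvex loss.
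\end{abstract}

\maketitle

\section{Introduction}

The loss of a large neural network tends to fall as a power of the number of training samples \cite{hestness,kaplan}. An optimizer that improves the constant in this law saves a fixed factor of data. One that improves the exponent saves a factor that grows with scale. Ferbach, Everett, Gidel, Paquette and Paquette \cite{dana} call the second effect \emph{outscaling}. On the power law random features model (PLRF) with data spectrum $j^{-2\alpha}$, $2\alpha>1$, they found that the momentum method DANA follows the SGD loss curve with $t$ replaced by $t^{2-1/(2\alpha)}$. Experiments on LSTMs and transformers suggest that the gain persists in practice \cite{dana,adana}.

The theory behind these findings treats fixed features, so the loss is a quadratic function with a given power law Hessian. A network trained from small initialization differs in each respect. Its Hessian is created by training. It learns by escaping a long sequence of saddle points. Its momentum buffers hold gradients computed for features that have since moved. Accordingly, \cite{dana} closes by asking for an analysis beyond quadratic losses, and for the meaning of $\alpha$ in a neural network. We take up the following question.

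\begin{center}
\textit{Can momentum provably change the scaling exponent of a network that learns its features, and by how much?}
\end{center}

We show that it can in a standard two-layer model. Over a range of target complexities it closes the entire gap between SGD and the information-theoretic limit.

\medskip\noindent\textbf{Outscaling with several buffers.}
Let $\mathscr R(W;x)$ be the loss on one sample. Step $t$ draws $B$ fresh samples $x_{t,b}$ and updates the weights and $L\ge0$ buffers, started from $Y^i_0=0$:
\begin{equation}\tag{Multi-Mom-SGD}\label{eq:alg}
\begin{gathered}
g_t=\frac{\chi_t}{B}\sum_{b=1}^B\nabla\mathscr R(W_t;x_{t,b}),\qquad Y^i_{t+1}=(1-\Delta_i)Y^i_t+g_t,\\
W_{t+1}=W_t-\gamma g_t-\sum_{i=1}^L\eta_i\Delta_iY^i_t .
\end{gathered}
\end{equation}
Here $\chi_t\in(0,1]$ is a schedule, and $\eta=\gamma+\sum_i\eta_i$ is the effective learning rate. All hyperparameters are scalars fixed in advance. The case $L=0$ is SGD, and $L=1$ belongs to the class (Gen-Mom-SGD) of \cite{dana}. After $T$ steps the algorithm has used $n=BT$ samples. If its loss is then $(n/d)^{-a}$ up to powers of $\log d$, where $d$ is the input dimension, we call $a$ its \emph{loss exponent}. It \emph{outscales} SGD if its loss exponent is larger than that of SGD.

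\medskip\noindent\textbf{Main contributions.}
Theorem~\ref{thm:main} is a nonlinear counterpart of the time change in \cite{dana}. For three choices of hyperparameters, it shows that the final loss of \eqref{eq:alg} has the same order, up to logarithms, as that of population gradient flow at time $\eta T$. For SGD this time is of order $T$. One buffer raises it to $T^\theta$ for an explicit $\theta>1$. A geometric stack of buffers allows every $\theta\in(1,2)$ with $\theta\le\beta$, where $\beta$ is the decay exponent of the teacher. For $\beta<2$ the stack meets a lower bound valid for all estimators (Theorem~\ref{thm:lower}).

The inputs have identity covariance throughout, so the power law that momentum exploits is one that the network builds itself. To our knowledge this is the first proof that momentum changes a sample scaling exponent in the feature-learning regime. The stack is a version of the finite-memory corner algorithm that Yarotsky \cite{corner} designed for quadratic losses. Our contribution is the nonconvex stochastic analysis. Section~\ref{sec:related} discusses earlier work.

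\section{The power law quadratic network}

For $x\sim N(0,I_d)$, $W\in\mathbb R^{d\times p}$ and a symmetric matrix $A$, the student and the teacher are
\[
f_W(x)=\|W^\top x\|^2-\|W\|_F^2,\qquad f_\star(x)=x^\top Ax-\operatorname{tr}A .
\]
The student is a two-layer network with $p$ neurons and centered quadratic activation, as in \cite{bevw,defilippis,mbb}. Labels are noiseless, as in \cite{dana}. We train on $\mathscr R(W;x)=\frac18(f_W(x)-f_\star(x))^2$ and report
\[
\Loss(W)=\tfrac12\EE\big(f_W(x)-f_\star(x)\big)^2=\|WW^\top-A\|_F^2 .
\]

\begin{assumption}[Target, $\beta$]\label{as:target}
For a fixed $\beta>1$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $A$ satisfy $\frac12j^{-\beta}\le\lambda_j\le j^{-\beta}$.
\end{assumption}

\begin{assumption}[Initialization, horizon and batch]\label{as:init}
Put $\ell=\log d$. For a fixed $q\ge\beta+1$,
\[
d^{-q}I\preceq W_0W_0^\top\preceq d^{-\beta-1}I,\qquad d^{1/q}\le T\le d^q,\qquad B=\lceil d\ell^{60}\rceil .
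\]
\end{assumption}

A small Gaussian initialization with $p\ge2d$ satisfies the first condition with high probability. The eigenvectors of $A$ are the features to be learned. We are mainly interested in $d\ll n\ll d^2$, where rotation-invariant kernel methods cannot fit targets of degree two; compare \cite{gmmm}. The Hessian at the teacher has trace of order $d$ and norm of order one, so $B$ is within logarithms of the critical batch size of SGD. It does not grow with the horizon, and every sample is counted in $n$. We have not optimized any power of $\ell$.

\section{A time change for stochastic momentum algorithms}

We study the following three choices. In each, $\gamma>0$ is a constant and $w=T/(Q^6\ell^{30})$ bounds the memory $1/\Delta_i$ of every buffer.

\begin{center}
\begin{tabular}{llll}
\toprule
\textbf{Algorithm}&\textbf{Range of $\theta$}&$Q$&\textbf{Buffers}\\
\midrule
SGD&$\theta=1$&$1$&none\\
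One buffer&$1<\theta\le\frac{8\beta}{7\beta+1}$&$T^{(\theta-1)/2}$&$\Delta_1=1/w$, \ $\eta_1=Q^2$\\
Stack&$1<\theta<2$, \ $\theta\le\beta$&$1$&$\Delta_i=\gamma2^{-i}$, \ $\eta_i=\gamma2^{(\theta-1)i}$, \ $1\le i\le\log_2(\gamma w)$\\
\bottomrule
\end{tabular}
\end{center}

In the stack, the buffer with decay rate $\Delta$ has learning rate of order $\Delta^{2-\theta}$. DANA-decaying obeys the same relation with $\kappa_3=2-\theta$, but at time $t$ it keeps only the timescale $1/\Delta\asymp t$.

All three algorithms use the same warmup--stable--decay rule, which defines a time change $\vartheta$:
\begin{equation}\label{eq:schedule}
\chi_t=\min\Big\{1,\ \frac{\varsigma}{\eta}(1+\varsigma)^{\min\{t,T-t\}}\Big\},\qquad\varsigma=\frac{\ell^2}{T},\qquad\vartheta(t)=1+\eta\sum_{s<t}\chi_s .
\end{equation}
Each ramp lasts $O(T/\ell)$ steps. Hence $\vartheta(T)\asymp\eta T$, which is $T^\theta$ up to powers of $\ell$.

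\begin{theorem}[Scaling law]\label{thm:main}
Suppose Assumptions~\ref{as:target} and~\ref{as:init} hold. Run any of the three algorithms with a constant $\gamma\le\gamma_0$, where $\gamma_0>0$ depends only on the algorithm and on $\theta$. For large $d$, with probability at least $1-e^{-c\ell^2}$,
\begin{equation}\label{eq:main}
\|W_TW_T^\top-A\|\lesssim\frac{\ell}{\vartheta(T)}\qquad\text{and}\qquad\Loss(W_T)\lesssim\ell^2\,\vartheta(T)^{-(2-1/\beta)} .
\end{equation}
If $\vartheta(T)\le(d/4)^\beta$, then on the same event $\Loss(W_T)\gtrsim\vartheta(T)^{-(2-1/\beta)}$.
\end{theorem}

\noindent\textbf{Understanding the proof.}
At time $t$ the network is acquiring features of strength about $1/\vartheta(t)$. These directions are slow and nonlinear. Features acquired earlier give fast directions, which sampling noise keeps in motion. The noise in one step can exceed $1/\vartheta(t)$ by a power of $d$, so the iterates cannot be compared with gradient flow step by step.

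Averaging the weights in time does not solve this. The loss is invariant under $W\mapsto WO$ for orthogonal $O$, and momentum can drift along this symmetry. The average of a rotating matrix is smaller than the matrix, so the averaged weights need not fit the teacher.

We therefore average both $W$ and $W^{-1}$ and take a geometric mean of the two results. An exact identity, \eqref{eq:key}, shows that this mean follows gradient flow with a small error. The same identity shows that the fast directions obey a linear feedback loop up to small errors. We bound that loop in operator norm, and an induction joins the two estimates.

\section{Using momentum to reach the optimal exponent}

Substituting $T=n/B$ in Theorem~\ref{thm:main} gives the loss exponents.

\begin{corollary}\label{cor:exp}
Let $n\asymp d^{1+r}$ with $0<r<\beta/\theta$. With probability tending to one, $\Loss(W_T)$ lies within powers of $\log d$ of $(n/d)^{-\theta(2-1/\beta)}$.
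\end{corollary}

The next bound applies to all procedures, whatever their cost.

\begin{theorem}[Lower bound]\label{thm:lower}
There is $c=c(\beta)>0$ such that the following holds for large $d$ and $d\le n\le cd^2/\ell$. For every estimator $\hat f$ built from $n$ independent noiseless samples, there is a teacher satisfying Assumption~\ref{as:target} for which, with probability at least $1/3$,
\[
\EE_x\big(\hat f(x)-f_\star(x)\big)^2\ge c\,(n\ell/d)^{-(2\beta-1)} .
\]
\end{theorem}

For $0<r<1$, the two results give the following loss exponents.

\begin{center}
\begin{tabular}{lcc}
\toprule
&$1<\beta<2$&$\beta\ge2$\\
\midrule
SGD&$2-1/\beta$&$2-1/\beta$\\
One buffer&$\frac{8(2\beta-1)}{7\beta+1}$&$\frac{8(2\beta-1)}{7\beta+1}$\\
Stack&$2\beta-1$&arbitrarily close to $4-2/\beta$\\
Any estimator, worst case&at most $2\beta-1$&at most $2\beta-1$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{One buffer outscales SGD for every $\beta>1$.}
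Put $y_t=Y^1_{t+1}$. The update is then (Gen-Mom-SGD) of \cite{dana}, with $\Delta(t)=\Delta_1$, $\gamma_1(t)=\chi_t/B$, $\gamma_3=\eta_1\Delta_1/(1-\Delta_1)$ and $\gamma_2(t)=\chi_t(\gamma-\gamma_3)/B$. So that class already contains an algorithm which outscales SGD on this network.

\medskip\noindent\textbf{The stack is optimal for $\beta<2$.}
Up to logarithms, SGD learns $(n/d)^{1/\beta}$ features from $n$ samples. The stack with $\theta=\beta$ learns $n/d$ of them, which is one sample per learned parameter. At $\beta=3/2$ the loss exponent rises from $4/3$ to the optimal value $2$. The buffers cost $O(dp\ell)$ operations per step, against $O(dpB)$ for the gradient, so the gain in samples is also a gain in compute.

\medskip\noindent\textbf{The relevant $\alpha$ belongs to the learned features.}
Near the teacher, a population gradient step acts on the residual $R=WW^\top-A$ as $R\mapsto R-\gamma(AR+RA)$, to first order. The curvatures are $\lambda_i+\lambda_j$, and about $d\lambda^{-1/\beta}$ of them exceed $\lambda$. This is $d$ copies of a PLRF spectrum with $2\alpha=\beta$, whereas the input covariance has $\alpha=0$. Our condition $\beta>1$ is the condition $2\alpha>1$ of \cite{dana}, applied after learning. Measuring $\alpha$ on the inputs would wrongly predict that momentum cannot help. The same linearization is unstable for $\gamma>1/\lambda_1$, so a larger constant learning rate is not available to SGD beyond a bounded factor.

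\medskip\noindent\textbf{Conclusion, limitations and future work.}
Outscaling survives feature learning in this model, and for $\beta<2$ scalar momentum suffices for the best possible exponent. The results are asymptotic, and their logarithmic factors are too large to guide tuning. The proof uses the quadratic activation, isotropic inputs and width $p\ge d$, so it does not determine a compute-optimal width. The SGD baseline is the one with schedule \eqref{eq:schedule}; we do not exclude gains from oscillating step sizes. We do not expect the one-buffer exponent to be sharp, since the PLRF suggests $\theta=2-1/\beta$. For $\beta>2$ a gap to Theorem~\ref{thm:lower} remains.

\appendix

\begin{center}\Large\textbf{Appendix}\end{center}

\noindent\textbf{Outline.}
Section~\ref{sec:related} reviews related work. Section~\ref{sec:setup} fixes the timescales and gives rules for averaging and multiplying noisy sequences. Sections~\ref{sec:flow}, \ref{sec:linear} and~\ref{sec:noise} treat the slow directions, the fast directions and the sampling noise. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

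\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the operator norm and $s_j(\cdot)$ for the $j$-th largest singular value. Linear maps on matrices carry the norm induced by $\|\cdot\|$. For matrices, $O(a)$ denotes a term of operator norm $\lesssim a$. Constants $c$, $C$ and those implicit in $\lesssim$ depend only on $\beta,\theta,\gamma,q$. The dimension $d$ is always sufficiently large.

\section{Related work}\label{sec:related}

\noindent\textbf{Stochastic momentum on linear models.}
Acceleration of least squares under sampling noise goes back to \cite{jain,varre}. The time change $t^{2-1/(2\alpha)}$ was proposed in \cite{memory} and derived for an ODE model of the PLRF in \cite{dana}. Corner algorithms \cite{corner} reach factors up to $\min\{2,2\alpha\}$ on sufficiently hard quadratic problems. The geometric spacing of our buffers, and the idea of keeping the transfer function inside a sector, come from that paper. Multiple buffers also appear in \cite{aggmo,ademamix}. Schedules, label noise and batch size are studied in \cite{mori,wang}, and convex generalized linear models in \cite{glm}. The features are fixed in all of these analyses. The works \cite{muon1,muon2} study spectral optimizers, which transform the gradient nonlinearly.

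\medskip\noindent\textbf{Scaling laws with feature learning.}
The closest work is that of Ben Arous, Erdogdu, Vural and Wu \cite{bevw}. They obtain the exponent $2-1/\beta$ for gradient flow and for online SGD on the Stiefel manifold, and they also cover narrow students. Our SGD exponent agrees with theirs and is not new. The Riccati structure of the flow, used in Section~\ref{sec:flow}, is central to \cite{bevw,mbb}. Activations of higher information exponent are treated in \cite{ren}. Risks of empirical minimizers and Bayes estimators are derived by state evolution in \cite{defilippis}. The exponent $2\beta-1$ is the usual rate of compressed sensing, which convex programs attain from rank-one measurements \cite{kkrt}. Theorem~\ref{thm:lower} uses the standard packing method.

\medskip\noindent\textbf{Momentum for matrix factorization.}
The papers \cite{ajayi,xu} reduce iteration counts with full gradients. That does not imply a gain in samples: for $\beta<2$, the deterministic time change $T^2$ would contradict Theorem~\ref{thm:lower}.

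\section{Algorithm set-up and rough sequences}\label{sec:setup}

Write $W_0=(W_0W_0^\top)^{1/2}O$ with $OO^\top=I$. The iterates equal those started from $(W_0W_0^\top)^{1/2}$, multiplied on the right by $O$. We may therefore take $p=d$. With $X_{t,b}=x_{t,b}x_{t,b}^\top-I$, put
\[
R_t=W_tW_t^\top-A,\qquad G_t=\frac1{2B}\sum_{b=1}^B\operatorname{tr}(R_tX_{t,b})X_{t,b},\qquad\xi_t=G_t-R_t .
\]
Then $g_t=\chi_tG_tW_t$. The matrix $G_t$ is symmetric, and $\xi_t$ has mean zero given the past. Define
\[
\Gamma=Q^2\ell^6,\quad H=\lceil\ell^2\Gamma w\rceil,\quad\rho=1/H,\quad\epsilon=\Gamma H\varsigma,\quad\mu_t=1/\vartheta(t),\quad\nu_t=\eta\chi_t\mu_t .
\]
The window $H$ is longer than the memory $w$ and shorter than the time $1/\varsigma$ over which the schedule changes. For all three algorithms,
\begin{equation}\label{eq:scales}
\nu_t\le\varsigma,\qquad\epsilon\Gamma\lesssim\ell^{-8},\qquad\Gamma w/H\le\ell^{-2},\qquad Q^8\vartheta(T)^{1/\beta}\lesssim\ell^{30}w,\qquad\ell^4\Gamma^3\eta\varsigma\le1 .
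\end{equation}
The first relation follows by induction from $\eta\chi_0=\varsigma$ and $\chi_{t+1}\le(1+\varsigma)\chi_t$. The next two follow from the definitions. The last two use $\eta\lesssim T^{\theta-1}$, $\theta<2$ and $Q^{14}T^{\theta/\beta}\le T$.

A \emph{weight} is a positive sequence $m$ with $|\log(m_t/m_s)|\le\rho|t-s|/8$. For a reference time $t_*$, put $\psi_t=e^{\rho|t-t_*|/16}$. Both $\log\chi$ and $\log\mu$ are $\varsigma$-Lipschitz, and $\varsigma=o(\rho)$. So a product of boundedly many factors $\chi$ and $\mu$, and at most one factor $\psi$, is a weight.

\begin{definition}
Let $\varpi(j)=j+\sqrt{wj}$ and fix an integer $\tau$. A matrix sequence $U$ on $[0,\tau)$ belongs to $\Rate(m)$ if
\[
\Big\|\sum_{s\le r<t}U_r\Big\|\le m_t\,\varpi(t-s)\qquad\text{whenever }0\le s<t\le\tau\text{ and }t-s\le H .
\]
A sequence $P$ on $[0,\tau]$ belongs to $\Path(m)$ if $\|P_t\|\le m_t$ for all $t$ and $(P_{t+1}-P_t)_t\in\Rate(\rho m)$.
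\end{definition}

Note that $\varpi(H)\le2H$, and that $\|U_t\|\le m_t$ for all $t$ implies $U\in\Rate(Cm)$. Sequences are extended by zero to negative times. Let $\phi_\Delta(j)=\Delta(1-\Delta)^{j-1}$ for $j\ge1$, and $\phi_\Delta(0)=0$.

\begin{lemma}\label{lem:calc}
Let $m,m'$ be weights and let $U\in\Rate(m)$ on $[0,\tau)$.
\begin{enumerate}
\item[(a)] If linear maps $\mathcal F_j$ satisfy $\sum_{j\ge0}\|\mathcal F_j\|e^{\rho j/8}\le a$, then $\mathcal F*U\in\Rate(Cam)$. If also $\mathcal F_0=0$, this holds on $[0,\tau+1)$.
\item[(b)] Let $\rho\le\Delta\le1$, $P_0=0$ and $P_{t+1}=(1-\Delta)P_t+U_t$. Then $\|P_t\|\lesssim m_t\varpi(1/\Delta)$ and $P\in\Path(CHm)$. For $\Delta=\rho$, the same holds if $\|P_0\|\lesssim Hm_0$.
\item[(c)] If $P\in\Path(m')$, then $P_tU_t$, $P_{t+1}U_t$ and the products in the reverse order lie in $\Rate(C\ell m'm)$.
\item[(d)] We have $\chi U\in\Rate(C\chi m)$ and $(\chi-\chi_{t_*})U\in\Rate(CH\varsigma\chi_{t_*}\psi m)$.
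\end{enumerate}
\end{lemma}

\begin{proof}
(a) Delaying $U$ by $j$ steps costs a factor of at most $e^{\rho j/8}$.

(b) Cut the past into blocks of length $\lceil1/\Delta\rceil\le H$. By Abel summation, the $a$-th block before $t$ contributes $\lesssim e^{-a/2}m_t\varpi(1/\Delta)$ to $P_t$. The increments of $P$ are $U-\phi_\Delta*U$, which lies in $\Rate(Cm)$ by (a). A nonzero $P_0$ adds $(1-\rho)^tP_0$, which obeys the same bounds.

(c) This is the bisection argument of Young \cite{young}. Let $\mathcal E(s,t)=\sum_{s\le r<t}(P_r-P_s)U_r$. For $s<s'<t$,
\[
\mathcal E(s,t)=\mathcal E(s,s')+\mathcal E(s',t)+(P_{s'}-P_s)\sum_{s'\le r<t}U_r .
\]
Bisect repeatedly, through $O(\ell)$ levels. An interval of length $j$ contributes $\lesssim\rho m'_tm_t\varpi(j)^2$. Since $\varpi(j)^2/j$ is increasing, each level contributes $\lesssim\rho m'_tm_t\varpi(t-s)^2\le2m'_tm_t\varpi(t-s)$. The terms $P_s\sum_rU_r$ and $\sum_r(P_{r+1}-P_r)U_r$ obey this last bound too. Transposition gives the reverse order.

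(d) Use Abel summation. On a window ending at $t$, the total variation of $\chi$ is $\lesssim H\varsigma\chi_t$. Moreover $\chi_t\le\chi_{t_*}\psi_t$ and $|\chi_t-\chi_{t_*}|\le\chi_{t_*}(e^{\varsigma|t-t_*|}-1)\lesssim H\varsigma\chi_{t_*}\psi_t$.
\end{proof}

\section{Slow directions: perturbed gradient flow}\label{sec:flow}

The perturbation below need not be symmetric, and no eigenvalue gaps are required.

\begin{proposition}\label{prop:flow}
Let $\log(2+u_{\max})\lesssim\ell$. Let $\mathsf W$ be a Lipschitz path on $[0,u_{\max}]$ with $\mathsf W_0=W_0$, and put $S_u=\mathsf W_u\mathsf W_u^\top$. Suppose that, for almost every $u$,
\[
\dot{\mathsf W}_u=-(S_u-A+E_u)\mathsf W_u,\qquad\|E_u\|\le\frac3{1+u},\qquad\text{and that}\qquad\int_0^{u_{\max}}\|E_u\|\,du\le\frac1{10} .
\]
Then for every $u$ we have $\|S_u-A\|\lesssim\ell/(1+u)$, and $s_j(S_u)\le16d^{-\beta-1}$ whenever $\lambda_j\le1/(1+u)$.
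\end{proposition}

\begin{proof}
The matrix $\mathsf W_u$ solves a linear equation with bounded coefficients, so it stays invertible. We have $\dot S=(A-E)S+S(A-E)^\top-2S^2$. Hence every solution of $\dot x=(A-E)x$ satisfies
\begin{equation}\label{eq:riccati}
x_u^\top S_u^{-1}x_u=x_0^\top S_0^{-1}x_0+2\int_0^u\|x_s\|^2ds .
\end{equation}
We construct solutions as in Levinson's theorem \cite{levinson}. Fix $u$ and $\Lambda>0$, and let $\Pi$ project onto the eigenvectors of $A$ with $\lambda_j>\Lambda$. For $a\in\operatorname{ran}\Pi$ and $a'\in\ker\Pi$, define on $[0,u]$
\[
x^\circ_s=e^{-(u-s)A}a+e^{sA}a',\qquad(\mathcal Kx)_s=\int_s^ue^{-(r-s)A}\Pi E_rx_r\,dr-\int_0^se^{(s-r)A}(I-\Pi)E_rx_r\,dr .
\]
In the norm $|x|=\sup_se^{\Lambda(u-s)}\|x_s\|$,
\begin{equation}\label{eq:K}
|\mathcal Kx|\le\int_0^u\|E_r\|e^{\Lambda(u-r)}\|x_r\|\,dr\le|x|/10 .
\end{equation}
Thus $x=(I-\mathcal K)^{-1}x^\circ$ exists. It solves $\dot x=(A-E)x$, and $(I-\Pi)x_0=a'$.

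\smallskip\noindent\emph{Weak features stay small.}
Take $\Lambda=1/(1+u)$ and $a=0$. Then $\|x_u\|\le\frac{10}9e\|a'\|\le4\|x_0\|$. By \eqref{eq:riccati}, $x_u^\top S_u^{-1}x_u\ge d^{\beta+1}\|x_u\|^2/16$. As $a'$ varies, $x_u$ fills a subspace of dimension $d-\operatorname{rank}\Pi$. The min-max principle gives the bound on $s_j(S_u)$.

\smallskip\noindent\emph{Strong features emerge.}
Take $\Lambda=q\ell/(2u)$ and a unit vector $v$ with $v^\top Av\ge2\Lambda$. Put $b=v^\top\Pi Av$, so that $1\ge b\ge v^\top Av/2\ge\Lambda$. Choose $a=\Pi Av$ and $a'=0$. Diagonalizing $A$ gives
\[
2\int_0^u\|x^\circ_s\|^2ds\le b,\qquad\|x^\circ_0\|\le\sqrt b\,e^{-\Lambda u},\qquad e^{\Lambda(u-r)}\|x^\circ_r\|\le\sqrt b\,\big(\sqrt\Lambda+(u-r)^{-1/2}\big).
\]
Splitting the integral at $u/2$ shows that $\int_0^u\|E_r\|(u-r)^{-1/2}dr\lesssim u^{-1/2}=o(\sqrt\Lambda)$. By \eqref{eq:K},
\[
|x-x^\circ|\le\tfrac{10}9|\mathcal Kx^\circ|\le\tfrac12\sqrt{b\Lambda} .
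\]
It follows that $v^\top x_u\ge b/2$. Since $e^{-2\Lambda u}=d^{-q}$, each term on the right of \eqref{eq:riccati} is at most $9b/4$. By Cauchy--Schwarz,
\[
v^\top S_uv\ge\frac{(v^\top x_u)^2}{x_u^\top S_u^{-1}x_u}\ge\frac b{18}\ge\frac{v^\top Av}{36} .
\]
For the remaining unit vectors $v^\top Av-2\Lambda<0$. Let $\delta_u=C_1\ell/(1+u)$ with $C_1\ge2q$, so that $\delta_u\ge\min\{2\Lambda,1\}$. We conclude that
\begin{equation}\label{eq:coarse}
S_u\succeq(A-\delta_uI)/36 .
\end{equation}

\smallskip\noindent\emph{The residual contracts.}
Let $R=S-A$. Let $\Xi$ solve $\dot\Xi=-A\Xi-\Xi A-EA-AE^\top$ with $\Xi_0=0$. Then
\[
\|\Xi_u\|\le\int_0^u\frac6{1+r}\min\Big\{1,\frac1{u-r}\Big\}dr\lesssim\frac\ell{1+u} .
\]
Enlarge $C_1$ so that $\|\Xi_u\|+\|E_u\|\le\delta_u$. The symmetric matrix $D=R-\Xi$ satisfies
\[
\dot D=-DS-SD-(\Xi+E)R-R(\Xi+E)^\top .
\]
Let $y=\|D\|$, and let $v$ be a unit eigenvector of $D$ with eigenvalue $\pm y$. Almost everywhere,
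\[
\dot y\le-2y\,v^\top Sv+2\delta(y+\delta).
\]
For the sign $+$, we have $v^\top Sv\ge v^\top Rv\ge y-\delta$. For the sign $-$, we have $v^\top Av\ge-v^\top Rv\ge y-\delta$, and \eqref{eq:coarse} gives $v^\top Sv\ge(y-2\delta)/36$. In both cases $\dot y\le-y^2/25$ whenever $y\ge400\delta$. The function $400\delta_u$ starts above $y_0\le1$, and its derivative is $-(400\delta)^2/(400C_1\ell)$. So $y\le400\delta$ throughout, and $\|R\|\le401\delta$.
\end{proof}

\section{Fast directions: the linear response}\label{sec:linear}

Let $k_0$ be $\gamma$ times the unit mass at $0$, and let $k_i=\eta_i\phi_{\Delta_i}$ for $1\le i\le L$. Put $h_i=H\phi_\rho*k_i$, $k=\sum_ik_i$ and $h=\sum_ih_i$.

\begin{proposition}\label{prop:linear}
Let $0\preceq D\preceq\lambda I$ with $\lambda\le1$. Let $m$ be a weight, and let $U_i,U'_i\in\Rate(m)$ on $[0,\tau)$. Suppose that on $[0,\tau]$
\begin{equation}\label{eq:loop}
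Z=-\sum_{i=0}^Lh_i*\big((Z+U'_i)D+D(Z+U_i)\big).
\end{equation}
Then $Z\in\Rate(CQ^2\ell^4m)$ on $[0,\tau+1)$, and for $t\le\tau$
\begin{equation}\label{eq:pointwise}
\|Z_t\|\lesssim\ell^7m_t\Big(Q^4+\sqrt{w\lambda^{1/\beta}}\Big).
\end{equation}
\end{proposition}

\begin{proof}
We bound generating functions $\hat f(z)=\sum_tf_tz^t$ on a sector, as in convolution quadrature \cite{lubich}. With $\sigma=1/z-1+\rho$ and $\Delta'_i=\Delta_i-\rho\ge\Delta_i/2$,
\[
\hat k_0=\gamma,\qquad\hat k_i=\frac{\eta_i\Delta_i}{\sigma+\Delta'_i},\qquad\hat h_i=\frac{\hat k_i}\sigma .
\]
Let $\mathcal LX=XD+DX$. The response of $Z$ to $U'_i$ has symbol $-\mathcal T_i$, where $\mathcal T_iX=\hat h_i(I+\hat h\mathcal L)^{-1}(XD)$. The response to $U_i$ has $DX$ in place of $XD$ and is treated identically.

For a small constant $c_0$, let
\[
\Omega=\{\sigma:\ |\sigma|\ge\rho/2,\ \Re\sigma\ge-c_0|\sigma|/Q-4|\sigma|^2\} .
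\]
If $0<|z|\le1+\rho/4$, then $|\sigma+1-\rho|\ge1-\rho/4$. This gives $|\sigma|\ge3\rho/4$ and $\Re\sigma\ge-|\sigma|^2$. So $\Omega$ contains the disc of radius $c_0|\sigma|/(2Q)$ around each such $\sigma$.

\smallskip\noindent\emph{Step 1: the sector.}
We have $\sum_i\eta_i\Delta_i\le C\gamma^2$ with $C$ depending only on $\theta$. So there is $C_0=C_0(\theta)$ such that $\sum_i|\hat h_i|\le2\gamma/|\sigma|\le1/4$ for $|\sigma|\ge C_0\gamma$. For $\sigma\in\Omega$ with $|\sigma|\le C_0\gamma$, we claim that
\begin{equation}\label{eq:sector}
\sum_i|\hat h_i|\le2|\hat h|,\qquad|\arg\hat h|\le\pi-c/Q .
\end{equation}
Here $\Re\sigma\ge-\delta|\sigma|$, where $\delta=c_0+4C_0\gamma$ is as small as we wish. By conjugation, assume $\varphi=\arg\sigma\in[0,2\pi/3]$. Every $\hat k_i$ has argument in $[-\varphi,0]$, which gives the first claim. The second is immediate for SGD.

For the stack, call $i$ \emph{good} if $i=0$ or $\Delta_i\ge|\sigma|/C_0$. Good indices satisfy $\Re\hat k_i\ge c|\hat k_i|$, and the others satisfy $\Re\hat k_i\ge-2\delta|\hat k_i|$. For the others, $|\hat k_i|\le2\eta_i\Delta_i/|\sigma|$, which decays like $2^{-(2-\theta)i}$. Their moduli therefore sum to at most $C$ times that of the last good term. These two constants depend only on $\theta$. For small $\delta$ we get $\Re\hat k\ge c'|\hat k|$ with $c'=c'(\theta)$, and so $|\arg\hat h|\le\pi-c'+2\delta$.

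For one buffer, $\hat k=\gamma(\sigma+\Delta'')/(\sigma+\Delta'_1)$ with $\Delta''=\Delta_1'+Q^2\Delta_1/\gamma\asymp Q^2\Delta'_1=o(1)$. Thus
\[
0\le-\arg\hat h=2\varphi-\big(\varphi-\arg(\sigma+\Delta'_1)\big)-\arg(\sigma+\Delta'').
\]
Both subtracted terms are nonnegative, which settles the case $\varphi\le\pi/3$. Otherwise they are at least absolute constants times $\min\{1,\Delta'_1/|\sigma|\}$ and $\min\{1,|\sigma|/\Delta''\}$, respectively. One of these two minima is $\gtrsim1/Q$. Also, half of the second term exceeds $16|\sigma|$, since $\gamma$ is small and $\Delta''=o(1)$. On $\Omega$ we have $2\varphi\le\pi+4c_0/Q+16|\sigma|$. Taking $c_0$ small proves \eqref{eq:sector}.

\smallskip\noindent\emph{Step 2: the symbol.}
Suppose \eqref{eq:sector} holds. Put $\zeta=1/\hat h$ and $\kappa=e^{-\mathrm i\arg\zeta/2}$. Then $\Re\kappa\gtrsim1/Q$, $\Re(\kappa\zeta)=|\zeta|\Re\kappa$, and
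\[
(\zeta+\mathcal L)^{-1}(XD)=\kappa\int_0^\infty e^{-s\kappa\zeta}\,e^{-s\kappa D}XDe^{-s\kappa D}\,ds .
\]
The norm of this matrix is $\lesssim Q\|X\|\int_0^\infty e^{-s|\zeta|}\min\{\lambda,1/s\}\,ds$. Also $|\hat h|\lesssim\eta H\le d^C$. For $|\sigma|\ge C_0\gamma$ we use a Neumann series instead. On all of $\Omega$ this gives
\begin{equation}\label{eq:symbol}
\|\mathcal T_i\|\lesssim Q\min\Big\{\ell,\ \lambda\sum_{i'}|\hat h_{i'}|\Big\} .
\end{equation}

\smallskip\noindent\emph{Step 3: the kernel.}
Let $\mathcal F$ be a rational function with $\|\mathcal F\|\le a$ on $\Omega$. It has no pole in $|z|\le1+\rho/4$. On the boundary circle, Cauchy's estimate gives $\|d\mathcal F/dz\|\lesssim Qa/|\sigma|\lesssim Qa/(\rho+|\arg z|)$. Integrating, the Taylor coefficients satisfy $\|\mathcal F_j\|\lesssim Qa\ell\,(1+\rho/4)^{-j}/j$ for $j\ge1$. Also $\|\mathcal F_0\|\le a$. Hence
\begin{equation}\label{eq:kernel}
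\sum_j\|\mathcal F_j\|e^{\rho j/8}\lesssim Q\ell^2a .
\end{equation}
Apply this to $\mathcal T_i$, which vanishes at $z=0$. Since $L\lesssim\ell$, Lemma~\ref{lem:calc}(a) gives the first assertion.

\smallskip\noindent\emph{Step 4: the pointwise bound.}
For SGD and the stack, summing geometric series gives $\sum_i|\hat h_i|\lesssim|\sigma|^{-1}+|\sigma|^{-\theta}$. Let $\omega=\max\{\rho,\lambda^{1/\beta}/2\}$. Since $\theta\le\beta$, we have $\lambda\lesssim\omega^\theta\le\omega$. So \eqref{eq:symbol} gives $\|(1+\sigma/\omega)\mathcal T_i\|\lesssim\ell$ on $\Omega$. By \eqref{eq:kernel} and Lemma~\ref{lem:calc}(a),
\[
Z_{t+1}=(1-\rho-\omega)Z_t+\omega\tilde U_t\qquad\text{with}\qquad\tilde U\in\Rate(C\ell^4m).
\]
Lemma~\ref{lem:calc}(b) gives $\|Z_t\|\lesssim\ell^4m_t(1+\sqrt{w\omega})$. This implies \eqref{eq:pointwise}, because $w\rho\le1$.

For one buffer, $h_1=(Q^2/\gamma)\,h_0*\phi_{\Delta_1}$. So \eqref{eq:loop} is the loop for SGD with the additional inputs $(Q^2/\gamma)\phi_{\Delta_1}*(Z+U_1)$ and $(Q^2/\gamma)\phi_{\Delta_1}*(Z+U'_1)$. By the first assertion and Lemma~\ref{lem:calc}(b), these are pointwise $\lesssim Q^4\ell^4m_t$. Steps 1--3 hold for the SGD loop with $Q$ replaced by $1$, so the additional inputs contribute $\lesssim Q^4\ell^7m_t$ to $Z_t$. The previous paragraph bounds the contribution of $U_0$ and $U'_0$.
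\end{proof}

\section{Sampling noise}\label{sec:noise}

We use the matrix Freedman inequality \cite{tropp}. Suppose a martingale of symmetric $d\times d$ matrices starts at zero, has increments of norm at most $a$, and has predictable quadratic variation of norm at most $v$. Then its norm exceeds $y$ with probability at most $2d\exp(-y^2/(2v+2ay/3))$.

\begin{lemma}\label{lem:noise}
Let $b_t=\ell^{24}\sqrt w\,\mu_t$. With probability at least $1-e^{-c\ell^2}$, for all $0\le s<t\le T$ with $t-s\le H$,
\[
\Big\|\sum_{s\le r<t}\xi_r\,\mathbf 1\{\|R_r\|_F\le b_r\}\Big\|\le\mu_t\sqrt{w(t-s)} .
\]
\end{lemma}

\begin{proof}
Fix an interval, and let $b\le2b_t$ be the largest $b_r$ on it. Let $R$ be symmetric with $\|R\|_F\le b$, and let $X=xx^\top-I$. By Gaussian tail bounds, the event $\{\|x\|^2\le2d,\ |\operatorname{tr}(RX)|\le\ell^2b\}$ fails with probability at most $Ce^{-c\ell^2}$. On this event, $\|\frac12\operatorname{tr}(RX)X\|\le d\ell^2b$. Truncating to it changes the mean by $\lesssim db\,e^{-c\ell^2/2}$. For a unit vector $v$, Cauchy--Schwarz and Gaussian moment bounds give $\EE[\operatorname{tr}(RX)^2\|Xv\|^2]\lesssim db^2$.

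Reveal the $B(t-s)$ samples one at a time, truncating and recentering each term. The increments have norm at most $2d\ell^2b/B$, and the variation is $\lesssim(t-s)db^2/B$. Outside an event of probability $2de^{-\ell^2}$, the sum is
\[
\lesssim\ell b\sqrt{(t-s)d/B}+d\ell^4b/B\lesssim\ell^{-5}\mu_t\sqrt{w(t-s)} .
\]
The total recentering is smaller still. There are at most $d^C$ intervals and samples, so a union bound finishes the proof.
\end{proof}

\section{Proof of the scaling law}\label{sec:proof}

We work on the event of Lemma~\ref{lem:noise}; the rest of the argument is deterministic. Define $V_t$ by $W_{t+1}=(I+V_t)W_t$. We prove by induction on $\tau\le T$ that, on $[0,\tau)$,
\begin{equation}\tag{$\mathrm H_\tau$}\label{eq:hyp}
\|R_t\|_F\le b_t,\qquad G\in\Rate(\Gamma\mu),\qquad V\in\Rate(\ell\Gamma\nu).
\end{equation}
This is vacuous for $\tau=0$. Assume it for some $\tau\le T$. Then $\|V_t\|\lesssim\ell\epsilon$, so $W_t$ is invertible for $t\le\tau$. Lemma~\ref{lem:noise} applies to $\xi$ itself on $[0,\tau)$. In particular $\xi\in\Rate(\mu)$ and $R\in\Rate(2\Gamma\mu)$. No constant below depends on $\tau$.

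\subsection{Moving averages}

For a sequence $U$, let $\av U_0=U_0$ and $\av U_{t+1}=(1-\rho)\av U_t+\rho U_t$. For $t\le\tau$ define
\[
K^i_t=Y^i_tW_t^{-1},\qquad I-M_t=\av W_tW_t^{-1},\qquad I+M'_t=W_t\av{W^{-1}}_t,\qquad F_t=W_t\av{W^{-1}R}_t .
\]
Averaging the relation $W^\top=W^{-1}(A+R)$ gives the identity on which the proof rests:
\begin{equation}\label{eq:key}
\av W^\top=\av{W^{-1}}A+\av{W^{-1}R} .
\end{equation}
The definitions also give $V_t=-\gamma\chi_tG_t-\sum_i\eta_i\Delta_iK^i_t$ and
\begin{align}
K^i_{t+1}&=(1-\Delta_i)K^i_t+\chi_tG_t-K^i_{t+1}V_t,\label{eq:Krec}\\
M_{t+1}&=(1-\rho)M_t+V_t-M_{t+1}V_t,\notag\\
M'_{t+1}&=(1-\rho)M'_t+V_t+(1-\rho)V_tM'_t,\notag\\
F_{t+1}&=(1-\rho)F_t+\rho(R_t+V_tR_t)+(1-\rho)V_tF_t.\notag
\end{align}
The initial values vanish, except that $F_0=R_0$, which has norm at most $1$. Since $\varpi(1)^2\lesssim H$, we have $\|V_tR_t\|\lesssim\ell\epsilon\Gamma\mu_t$.

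Each recursion has the form of Lemma~\ref{lem:calc}(b). It has an input in some $\Rate(m)$, and a last term which is a product of $V$ with the unknown sequence. Let $a$ be the least number such that the unknown lies in $\Path(aHm)$. By Lemma~\ref{lem:calc}(c), the last term lies in $\Rate(C\ell^2\epsilon am)$. So $a\le C(1+\ell^2\epsilon a)$, and hence $a\lesssim1$. Using $\ell^2\epsilon\Gamma\lesssim\ell^{-6}$, we obtain
\begin{equation}\label{eq:basic}
\begin{gathered}
K^i\in\Path(CH\Gamma\chi\mu),\qquad(K^i_{t+1}V_t)_t\in\Rate(C\ell^{-6}\chi\mu),\qquad M,M'\in\Path(C\ell\Gamma H\nu)\subset\Path(C\ell\epsilon),\\
F,\av R\in\Path(C\Gamma\mu),\qquad\|F_t-\av R_t\|\lesssim\ell^{-6}\mu_t .
\end{gathered}
\end{equation}

Next we show that $M$ and $M'$ are nearly linear in $G$. For every reference time $t_*\le\tau$,
\begin{equation}\label{eq:lin}
M=-\chi_{t_*}\sum_{i=0}^Lh_i*(G+U_i),\qquad M'=-\chi_{t_*}\sum_{i=0}^Lh_i*(G+U'_i),\qquad U_i,U'_i\in\Rate(C\ell^{-6}\psi\mu).
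\end{equation}
To see this for $M'$, let $P_t=I+(1-\rho)M'_t$. Then $M'=H\phi_\rho*(VP)$ and $VP=-\gamma\chi GP-\sum_i\eta_i\Delta_iK^iP$. By \eqref{eq:Krec},
\begin{gather*}
K^i_{t+1}P_{t+1}=(1-\Delta_i)K^i_tP_t+\chi_tG_t+\mathcal E^i_t,\\
\mathcal E^i_t=\chi_tG_t(P_t-I)-K^i_{t+1}V_tP_t+K^i_{t+1}(P_{t+1}-P_t).
\end{gather*}
Put also $\mathcal E^0=\chi G(P-I)$. Then $M'=-\sum_ih_i*(\chi G+\mathcal E^i)$. Since $P-I\in\Path(C\ell\epsilon)$, the bounds \eqref{eq:basic} and Lemma~\ref{lem:calc}(c) give $\mathcal E^i\in\Rate(C\ell^{-6}\chi\mu)$. Lemma~\ref{lem:calc}(d) lets us replace $\chi$ by $\chi_{t_*}$. For $M$, multiply on the left instead, by $P_t=I-M_{\min\{t+1,\tau\}}$.

\subsection{The geometric mean follows gradient flow}

Let $N=\av W\av{W^{-1}}=(I-M)(I+M')$. Then $N_0=I$ and $N_{t+1}=(I-(1-\rho)M_t)(I+(1-\rho)M'_t)$, so
\[
N_{t+1}-I=(1-\rho)(N_t-I)+\rho(1-\rho)M_tM'_t .
\]
By \eqref{eq:basic}, $\|M_t\|^2+\|M'_t\|^2\lesssim\ell^{-6}H\nu_t$. Hence $\|N_t-I\|\lesssim\ell^{-6}H\nu_t$ and $\|N_{t+1}-N_t\|\lesssim\ell^{-6}\nu_t$. Define $J=N^{-1/2}$ by the binomial series, and set
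\[
\check W_t=J_t\av W_t .
\]

\noindent\emph{Its residual.}
Let $\bar S=\av W\av W^\top$. Multiplying \eqref{eq:key} on the left by $N^{-1}\av W$ gives
\[
J^2\bar S=A+(I+M')^{-1}F=A+\av R+O(\ell^{-6}\mu).
\]
The commutator $\Xi=J\bar S-\bar SJ^\top$ satisfies $J\Xi+\Xi J^\top=J^2\bar S-(J^2\bar S)^\top$. The right side is $O(\ell^{-6}\mu)$, because $A+\av R$ is symmetric. As $J=I+o(1)$, we get $\Xi=O(\ell^{-6}\mu)$. Therefore
\begin{equation}\label{eq:residual}
\check W\check W^\top=J^2\bar S-J\Xi=A+\av R+O(\ell^{-6}\mu).
\end{equation}

\noindent\emph{Its increment.}
We have $\av W_{t+1}=(I+\rho M_t(I-M_t)^{-1})\av W_t$. Together with the bounds on $N$, this gives
\[
\check W_{t+1}\check W_t^{-1}=I+\rho M_t+O(\ell^{-6}\nu_t).
\]
Let $P=\phi_\rho*G\in\Path(C\Gamma\mu)$. By \eqref{eq:lin} with $t_*=t$ and Lemma~\ref{lem:calc}(b), $\rho M_t=-\chi_t(k*P)_t+O(\ell^{-6}\nu_t)$.

The lag $P-\phi_{\Delta_i}*P$ solves the recursion of Lemma~\ref{lem:calc}(b) with $\Delta=\Delta_i$ and input $P_{t+1}-P_t$. It is therefore $\lesssim\rho\Gamma\mu_t\varpi(w)\lesssim\ell^{-2}\mu_t$. So $(k*P)_t=\eta(P_t+O(\ell^{-2}\mu_t))$.

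Finally, $P_t=\av R_t-(1-\rho)^tR_0+(\phi_\rho*\xi)_t$. Abel summation over blocks of length $H$ and Lemma~\ref{lem:noise} bound the last term by $C\mu_t\sqrt{w/H}\lesssim\ell^{-2}\mu_t$. Altogether,
\begin{equation}\label{eq:step}
\check W_{t+1}-\check W_t=-\eta\chi_t\big(\av R_t-(1-\rho)^tR_0+O(\ell^{-2}\mu_t)\big)\check W_t .
\end{equation}

\noindent\emph{Interpolation.}
Let $\mathsf W_u$ be piecewise linear, with value $\check W_t$ at $u=\vartheta(t)-1$. Then $\mathsf W_0=W_0$. At a fraction $a$ of the $t$-th piece,
\[
\mathsf W_u\mathsf W_u^\top=(1-a)\check W_t\check W_t^\top+a\check W_{t+1}\check W_{t+1}^\top-a(1-a)(\check W_{t+1}-\check W_t)(\check W_{t+1}-\check W_t)^\top .
\]
By \eqref{eq:residual}, $\|\check W_t\|^2\lesssim\Gamma$. By \eqref{eq:step} and \eqref{eq:scales}, the last term is then $\lesssim\Gamma^3\nu_t^2\le\Gamma^3\eta\varsigma\mu_t\le\ell^{-4}\mu_t$. Also $\|\av R_{t+1}-\av R_t\|\lesssim\rho\Gamma\mu_t\varpi(1)\lesssim\ell^{-2}\mu_t$. So on this piece
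\[
\mathsf W_u\mathsf W_u^\top-A=\av R_t+O(\ell^{-2}\mu_t),\qquad\check W_t=(I+O(\Gamma\varsigma))\mathsf W_u .
\]
Since $\Gamma^2\varsigma\lesssim\ell^{-8}$, equation \eqref{eq:step} becomes
\[
\dot{\mathsf W}_u=-(\mathsf W_u\mathsf W_u^\top-A+E_u)\mathsf W_u,\qquad E_u=-(1-\rho)^tR_0+O(\ell^{-2}\mu_t).
\]
We have $(1-\rho)^t\le\mu_t\le(1+\varsigma)/(1+u)$, so $\|E_u\|\le3/(1+u)$. Moreover,
\[
\int\|E_u\|\,du\lesssim\sum_t\varsigma(1+\varsigma)^t(1-\rho)^t+\ell^{-2}\log\vartheta(T)\lesssim H\varsigma+\ell^{-1}=o(1).
\]
Proposition~\ref{prop:flow} therefore applies. Combine it with \eqref{eq:residual}, \eqref{eq:basic} and $W_t=(I+o(1))\check W_t$. For all $t\le\tau$ we obtain
\begin{equation}\label{eq:slow}
\|F_t\|\lesssim\ell\mu_t,\qquad s_j(W_tW_t^\top)\le\lambda_j/2\quad\text{for }\vartheta(t)^{1/\beta}\le j\le d .
\end{equation}
For these $j$, Weyl's inequality gives $s_{2j-1}(R_t)\le2j^{-\beta}$, where singular values of index above $d$ are zero. Hence
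\begin{equation}\label{eq:frob}
\|R_t\|_F^2\lesssim\vartheta(t)^{1/\beta}\mu_t^2+\sum_{j<\vartheta(t)^{1/\beta}}s_{2j-1}(R_t)^2 .
\end{equation}

\subsection{Closing the induction}

Multiplying \eqref{eq:key} on the left by $W$ gives $(A+R)(I-M)^\top=(I+M')A+F$. Equivalently, on $[0,\tau]$,
\begin{equation}\label{eq:fast}
R=Z+F+RM^\top,\qquad\text{where}\quad Z=M'A+AM^\top .
\end{equation}
Suppose now that $\tau<T$. On $[0,\tau)$ we have $G=Z+U$ with $U=\xi+F+RM^\top$. By \eqref{eq:slow}, \eqref{eq:basic} and Lemma~\ref{lem:calc}(c), $U\in\Rate(C\ell\mu)$. Insert \eqref{eq:lin} into the definition of $Z$, and use $G^\top=G$. With $D=\chi_{t_*}A$ this gives
\[
Z=-\sum_ih_i*\big((Z+U+U'_i)D+D(Z+U+U_i^\top)\big).
\]
This is \eqref{eq:loop} with $m=C\ell\psi\mu$. We draw two conclusions from Proposition~\ref{prop:linear}.

\smallskip\noindent\emph{The loss at time $\tau$.}
Take $t_*=\tau$. Let $\Pi_j$ project onto the eigenvectors of $A$ with index at least $j$. Then $\Pi_jZ\Pi_j$ solves the same loop, with $\Pi_jD$ in place of $D$ and with compressed inputs. The bound \eqref{eq:pointwise} with $\lambda=j^{-\beta}$ gives
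\[
\|\Pi_jZ_\tau\Pi_j\|\lesssim\ell^8\mu_\tau\big(Q^4+\sqrt{w/j}\big).
\]
The matrix $Z_\tau-\Pi_jZ_\tau\Pi_j$ has rank at most $2(j-1)$, and $R_\tau=(Z_\tau+F_\tau)(I-M_\tau^\top)^{-1}$. So $s_{2j-1}(R_\tau)$ obeys the same bound. By \eqref{eq:frob} and \eqref{eq:scales},
\[
\|R_\tau\|_F^2\lesssim\ell^{16}\mu_\tau^2\big(Q^8\vartheta(T)^{1/\beta}+\ell w\big)\lesssim\ell^{46}w\mu_\tau^2 .
\]
Thus $\|R_\tau\|_F\le b_\tau$, and Lemma~\ref{lem:noise} gives $\xi\in\Rate(\mu)$ on $[0,\tau+1)$.

\smallskip\noindent\emph{The window sums.}
Every window in $[0,\tau+1)$ contains a time $t_*\le\tau$, and for that choice $\psi\lesssim1$ on the window. So $Z+F\in\Rate(CQ^2\ell^5\mu)$ on $[0,\tau+1)$. Let $a$ be the least number with $R\in\Rate(a\mu)$ on that interval. Apply Lemma~\ref{lem:calc}(c) to \eqref{eq:fast}, continuing $M$ as a constant after time $\tau$. This gives $a\lesssim Q^2\ell^5+\ell^2\epsilon a$, so $a\lesssim Q^2\ell^5=\Gamma/\ell$. Hence $G=R+\xi\in\Rate(\Gamma\mu)$ on $[0,\tau+1)$.

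By \eqref{eq:Krec}, $\Delta_iK^i=\phi_{\Delta_i}*(\chi_tG_t-K^i_{t+1}V_t)_t$. By Lemma~\ref{lem:calc}(a), this lies in $\Rate(C\Gamma\chi\mu)$ on $[0,\tau+1)$. Therefore $V=-\gamma\chi G-\sum_i\eta_i\Delta_iK^i$ lies in $\Rate(C\Gamma\nu)\subset\Rate(\ell\Gamma\nu)$ there. This proves $(\mathrm H_{\tau+1})$.

\subsection{The last iterate}

The induction gives $(\mathrm H_T)$, so \eqref{eq:basic}, \eqref{eq:slow}, \eqref{eq:frob} and \eqref{eq:fast} hold at time $T$. The schedule ends with $\eta\chi_T=\varsigma$, so \eqref{eq:basic} gives $\|M_T\|+\|M'_T\|\lesssim\ell\epsilon\mu_T$. By \eqref{eq:fast} and \eqref{eq:slow}, $\|R_T\|\lesssim\ell\mu_T$. Inserting this in \eqref{eq:frob} proves \eqref{eq:main}.

If $\vartheta(T)\le(d/4)^\beta$, the Hoffman--Wielandt inequality and \eqref{eq:slow} give
\[
\Loss(W_T)\ge\sum_{\vartheta(T)^{1/\beta}\le j\le d}(\lambda_j/2)^2\gtrsim\vartheta(T)^{-(2-1/\beta)} .
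\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of the lower bound}\label{sec:lower}

Let $r=\lceil C_2n\ell/d\rceil$ for a large constant $C_2$. If $c$ is small, then $r\le d/16$. Let $a_j=\frac34j^{-\beta}$ and $A_0=\operatorname{diag}(a_j)$.

\smallskip\noindent\emph{A packing.}
For independent Haar matrices $O,O'\in SO(d)$,
\[
\|OA_0O^\top-O'A_0O'^\top\|_F^2=\sum_{i,j}(a_i-a_j)^2(O^\top O')_{ij}^2\gtrsim r^{-2\beta}(r-y^2),\qquad y^2=\sum_{i\le r,\ j\le2r}(O^\top O')_{ij}^2 .
\]
The function $y\ge0$ is $1$-Lipschitz in $O^\top O'$ for the Frobenius norm, and its mean is at most $\sqrt{2r^2/d}\le\sqrt{r/8}$. A $1$-Lipschitz function on $SO(d)$ exceeds its mean by $s$ with probability at most $e^{-c'ds^2}$ \cite[Ch.~5]{meckes}. So $y^2\le r/2$ outside an event of probability $e^{-c'rd/8}$. By a union bound over pairs, there are at least $e^{c_1rd}$ rotations $A_1,A_2,\dots$ of $A_0$ with pairwise Frobenius distances at least $\delta=c_1r^{1/2-\beta}$.

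\smallskip\noindent\emph{The information in noiseless labels.}
Draw an index $i$ uniformly and let $A=A_i+d^{-\beta-2}\mathsf G$. Here $\mathsf G$ is a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product. With probability $1-o(1)$ we have $\|A-A_i\|_F\le d^{-\beta-1}$. In that case $A$ satisfies Assumption~\ref{as:target}, by Weyl's inequality.

Given the inputs, the labels are functions of the orthogonal projection of $A$ onto a subspace of dimension at most $n$. This projection is the output of a Gaussian channel with input $A_i$ and noise variance $d^{-2\beta-4}$. So the mutual information between $i$ and the data is at most
\[
\tfrac n2\log\big(1+d^{2\beta+4}\|A_0\|_F^2\big)\lesssim n\ell .
\]
For large $C_2$, Fano's inequality shows that every guess of $i$ is wrong with probability at least $1/2$.

The $L^2$ distance between two teachers is $\sqrt2$ times the Frobenius distance of their matrices, and $d^{-\beta-1}=o(\delta)$. So if $\|A-A_i\|_F\le d^{-\beta-1}$ and $\EE_x(\hat f-f_\star)^2<\delta^2/16$, the nearest member of the packing to $\hat f$ identifies $i$. With probability at least $1/2-o(1)$, therefore, the teacher satisfies Assumption~\ref{as:target} and the error is at least $\delta^2/16\gtrsim(n\ell/d)^{1-2\beta}$. Hence some fixed teacher satisfying Assumption~\ref{as:target} has this error with probability at least $1/3$. This proves Theorem~\ref{thm:lower}. \qed

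\end{document}
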